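# Sharp Thresholds for Hard Clustering by Symmetric InfoNCE with the α-Exponential Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deep clustering with the topological invariant constraint of Zhang et al. (2023), which maximizes a symmetric InfoNCE over outputs in the probability simplex. Its critic has a shape parameter $\alpha$ and a scale $\tau$. We ask for which $(\alpha,\tau)$ the maximizers are clusterings, when positive pairs are drawn within the components of a neighborhood graph and the components may outnumber the $C$ clusters. If $\alpha\le 1/2$, every maximizer is one-hot and constant on each component, for every scale and all component masses. For $C\ge3$, this fails for every $\alpha>1/2$. For the standard critic $\alpha=1$, the guarantee ends at $\tau=\log(c_*C\log C)+o(1)$, where $c_*=6.17\ldots$. With sufficiently many small components, the maximizers at $\tau=t^2\log C$ are asymptotically $\lceil t\rceil$-sparse codes, whose entries and objective value we determine.

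## 1 Introduction

### 1.1 Background

Many deep clustering methods train a network with $C$ softmax outputs and read the cluster label from the largest output. A common training signal is the dependence between the outputs of two neighboring data points. IIC (Ji et al., 2019) measures it by the MI (Mutual Information) of the two labels. Other methods apply InfoNCE (Oord et al., 2018) directly to the two probability vectors (Do et al., 2021).

Zhang et al. (2023) introduced a constraint of the second kind. Their critic is built from the $\alpha$-exponential function. It includes the usual inner-product critic at $\alpha=1$ and the logarithm of the inner product at $\alpha=0$, $\tau=1$. Their geodesic generative process pairs a point with another point in the same connected component of a nearest-neighbor graph.

### 1.2 Our Scenario

A neighborhood graph need not have exactly $C$ components. We allow any number $K$ of components, with arbitrary masses, and draw positive pairs within components. We study global maximizers over all maps into the simplex, so the results describe the constraint independently of the network architecture.

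### 1.3 Motivation and Goal

Zhang et al. (2023) motivate their constraint by the fact that probability vectors can share more information than labels. This fact also suggests a way for the constraint to fail. When $K>C$, a model can use non-vertex points of the simplex as extra codewords for the components. Its outputs are then no longer a partition into $C$ clusters, and the largest output may be nearly tied with others.

Our goal is to determine when the objective rewards such codes. The main parameter turns out to be $\alpha$, which has so far been chosen only by tuning.

### 1.4 Contributions

Call a parameter choice *exact* if, for all $K$ and all masses, every maximizer assigns a single one-hot vector to each component. Our results are the following.

1) For $C\ge 3$, the constraint is exact at every scale if and only if $\alpha\le1/2$ (Theorem 1).

2) For $\alpha=1$, we locate the scale at which exactness ends, up to an additive $o(1)$ as $C\to\infty$ (Theorem 2).

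3) For $\alpha=1$ and $\tau=t^2\log C$, the largest attainable value is $(\lfloor t\rfloor+\{t\}^2+o(1))\log C$, where $\{t\}$ is the fractional part. Near-optimal outputs have $\lfloor t\rfloor$ entries close to $1/t$, and one further entry holds the remaining mass (Theorem 3).

Section 2 reviews related works. Section 3 states the results, and Section 4 gives a small example. The proofs are in the Appendix.

## 2 Related Works

### 2.1 Optimal Representations for Contrastive Losses

On the sphere, optimal representations have been characterized for balanced classes (Graf et al., 2021; Awasthi et al., 2022) and for imbalanced classes (Nguyen et al., 2026; Vock et al., 2026). These characterizations require a dimension of at least $K-1$.

The closest works concern nonnegative features. Kini et al. (2024) prove that the supervised contrastive loss is then minimized by an orthogonal frame, for any class sizes. Wang et al. (2024) obtain one-hot optima for a nonnegative spectral contrastive loss. Both assume at least one coordinate per class, so classes do not compete for coordinates. That competition is our subject.

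Parulekar et al. (2023) prove cluster preservation for InfoNCE under assumptions on the function class. Their representations are discrete by definition. For more classes than dimensions, Jiang et al. (2023) and Alcala et al. (2026) study the cross-entropy loss on the sphere. We know of no earlier characterization of simplex-valued InfoNCE maximizers for $K>C$.

### 2.2 Frame Energies and Rounding

The value $\alpha=1/2$ corresponds to a squared inner product. The exponent two is also critical for the frame energies $\sum_{i\ne j}|x_i^\top x_j|^p$ of unit vectors. For $0<p<2$, repeated orthonormal bases are optimal when the dimension divides the number of vectors (Ehler and Okoudjou, 2012). Without divisibility the range of $p$ is smaller (Glazyrin and Park, 2019). In our problem the threshold holds for all masses.

Our proofs use independent randomized rounding (Raghavan and Thompson, 1987), together with the standard techniques of counting types and random coding (Cover and Thomas, 2006).

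## 3 Maximizers of the Constraint and their Theoretical Analysis

### 3.1 Notations

Let $\mathcal D$ be a finite dataset with a probability distribution $\mu$ of full support. For $C\ge2$, let $\Delta^{C-1}$ be the probability simplex with vertices $e_1,\dots,e_C$. The Euclidean norm is $|\cdot|$, and $z^\downarrow$ is the decreasing rearrangement of $z$.

Put $\exp_\alpha(u)=[1+(1-\alpha)u]_+^{1/(1-\alpha)}$ for $\alpha\neq1$, and $\exp_1=\exp$. The critic is
$$q(z,z')=\log\exp_\alpha\big(\tau(z^\top z'-1)\big).$$
We always assume $\tau>0$ and $(1-\alpha)\tau<1$, so that $q$ is finite and nonconstant. This covers every finite nonconstant critic in the range $0\le\tau\le|1-\alpha|^{-1}$ of Zhang et al. (2023). For $\alpha>1$ it also permits larger $\tau$.

Up to an additive constant, $q(z,z')=\log\kappa(z^\top z')$, where
$$\kappa(s)=\begin{cases}(1+\gamma s)^m,&\alpha\ne1,\\ e^{\tau s},&\alpha=1,\end{cases}\qquad m=\frac1{1-\alpha},\qquad \gamma=\frac{(1-\alpha)\tau}{1-(1-\alpha)\tau}.$$
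The function $\kappa$ is strictly increasing and $\kappa(0)=1$. We call $\Lambda=\kappa(1)$ the *contrast* and write $\lambda=\Lambda-1$. For fixed $\alpha$, the contrast increases from $1$ to $\infty$ over the permitted values of $\tau$.

### 3.2 Preliminary

For a random pair $(Z,Z')$, let $\tilde Z'$ be an independent copy of $Z'$. InfoNCE is
$$I_{\rm nce}(Z;Z')=\mathbb E\log\kappa(Z^\top Z')-\mathbb E_Z\log\mathbb E_{\tilde Z'}\kappa(Z^\top\tilde Z').$$
The symmetric InfoNCE is the average of $I_{\rm nce}(Z;Z')$ and $I_{\rm nce}(Z';Z)$.

**Definition 1 (Component model).** The dataset is divided into components $V_1,\dots,V_K$, where $K\ge2$, with masses $\pi_k=\mu(V_k)>0$. A positive pair $(X,X')$ is generated by choosing $k$ with probability $\pi_k$ and drawing two independent points from $\mu(\cdot\mid V_k)$.

This is the latent class model of Arora et al. (2019) with disjoint classes. For $g:\mathcal D\to\Delta^{C-1}$, put $Z=g(X)$ and $Z'=g(X')$. The two directions of InfoNCE agree, and the symmetric InfoNCE equals
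$$J(g)=\mathbb E\log\kappa(Z^\top Z')-\mathbb E\log D(X),\qquad D(x)=\sum_{x'\in\mathcal D}\mu(x')\,\kappa\big(g(x)^\top g(x')\big).$$
The constraint requires $J(g)$ to be within a tolerance of $M=\max_gJ(g)$. By compactness, the feasible maps approach the set of maximizers as the tolerance tends to zero.

**Definition 2 (Exactness).** A map $g$ is a *partition* if it equals one vertex on each component. The triple $(\alpha,\tau,C)$ is *exact* if, in every component model, every maximizer of $J$ is a partition.

A partition with cluster masses $p_1,\dots,p_C$ has value
$$J(g)=\log\Lambda-\sum_{c=1}^CG(p_c),\qquad G(p)=p\log(1+\lambda p).\tag{1}$$
The function $G$ is strictly convex. Hence this value is at most
$$J_{\rm bal}=\log\frac{C\Lambda}{C+\Lambda-1}<\log C,$$
with equality only for equal cluster masses. For an exact triple, the maximizers are therefore precisely the groupings of components that minimize $\sum_cG(p_c)$.

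**Remark 1.** When no neighbors are discarded, the geodesic process of Zhang et al. (2023) draws $X'$ uniformly from the *other* points in the component of $X$. Theorems 1–3 also hold for this process, with $\mu$ uniform and all $|V_k|\ge2$. Indeed, by Lemma 1(a) in the Appendix, removing the pairs with $X'=X$ cannot increase $J$. It leaves $J$ unchanged for maps that are constant on components, and all our comparison maps are of this kind.

### 3.3 Threshold in the Shape of the Critic

**Theorem 1.**

(i) If $\alpha\le1/2$, then $(\alpha,\tau,C)$ is exact for every $\tau$ and every $C\ge2$.

(ii) If $\alpha>1/2$ and $C\ge3$, then $(\alpha,\tau,C)$ is not exact once $\Lambda$ is sufficiently large. For $1/2<\alpha<1$ it suffices that $\Lambda\ge A_\alpha C$, where $A_\alpha$ depends only on $\alpha$.

(iii) If $1/2<\alpha\le2$ and $\Lambda\le1+2C/3$, then $(\alpha,\tau,C)$ is exact.

The proof is given in Appendices A.2 and A.3.

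The following heuristic explains the threshold. Suppose components in the same cluster each move a small mass $\epsilon$ to different spare coordinates. This makes them distinguishable from one another and gains an amount of order $\epsilon^2$. For $\alpha<1$ and large contrast, it creates confusion of order $\epsilon^m$ with other clusters. The move is profitable when $m>2$, that is, when $\alpha>1/2$. Part (i) says that for $\alpha\le1/2$ no other strategy is profitable either.

Exactness also has a consequence outside the component model. It applies, for instance, to one step of the stationary random walk on a nearest-neighbor graph.

**Corollary 1.** Let $(\alpha,\tau,C)$ be exact and $|\mathcal D|\ge2$. Let $(X,X')$ have any joint distribution with both marginals equal to $\mu$. Then the symmetric InfoNCE of every $g$ is at most $J_{\rm bal}$. Equality holds if and only if $g(X)$ is uniform on the vertices and $g(X)=g(X')$ almost surely.

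The proof is at the end of Appendix A.2.

**Remark 2.** Proposition 2 of Zhang et al. (2023) bounds the MI of the labels, which IIC uses, by $I(Z;Z')$. For an exact triple, these two quantities coincide at every maximizer of a component model. On the other hand, $\max_gI(Z;Z')$ equals the entropy $H(\pi)$. So over unrestricted maps, the approximation error in their Theorem 1 is at least $H(\pi)-\log C$ for any family of exact critics. When $H(\pi)$ is much larger than $\log C$, such critics cluster the data while approximating the maximal MI poorly.

### 3.4 Threshold in the Scale of the Standard Critic

For $1/2<\alpha<1$, Theorem 1 shows that exactness ends at a contrast of order $C$. The standard critic tolerates an additional logarithmic factor. Define
$$c_*=\min_{\xi>0}\frac{e^{2\xi}-1}{\xi^2}=6.17\ldots,\qquad \tau_*(C)=\log(c_*C\log C).$$

**Theorem 2.** For every $\delta>0$ there is a $C_0$ such that, for all $C\ge C_0$, the triple $(1,\tau,C)$ is exact if $\tau\le\tau_*(C)-\delta$ and is not exact if $\tau\ge\tau_*(C)+\delta$.

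The proof is given in Appendix A.4.

### 3.5 Maximizers beyond the Threshold

The maps that we use to defeat partitions just above $\tau_*$ are still within $O(1/\tau)$ of the vertices. At larger scales, the optimal outputs move far from them. For $t>0$, define
$$\psi(t)=\lfloor t\rfloor+\{t\}^2,\qquad z^{(t)}=\frac1t\big(\underbrace{1,\dots,1}_{\lfloor t\rfloor},\{t\},0,\dots,0\big).$$

**Theorem 3.** Let $\alpha=1$, $\tau=t^2\log C$ and $N=\lceil t\rceil<C$. Put $R=1+\log(1+t)+t\log(1+\tau)$.

(i) Every pair of $\Delta^{C-1}$-valued random variables satisfies
$$I_{\rm nce}(Z;Z')\le\psi(t)\log C+R.$$

(ii) Every component model with $\max_k\pi_k\le C^{-\psi(t)}$ satisfies
$$M\ge\psi(t)\log C-N\log(N+2).$$

(iii) If $I_{\rm nce}(Z;Z')\ge(\psi(t)-\varepsilon)\log C$ with $\varepsilon\geq0$, then
$$\mathbb E\|Z^\downarrow-z^{(t)}\|_1\le\zeta+\sqrt\zeta,\qquad \zeta=\frac2t\sqrt{N\Big(\varepsilon+\frac R{\log C}\Big)}.$$

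The proof is given in Appendix A.5.

Fix $t$, let $C\to\infty$, and assume the mass condition in (ii). Then $M=\psi(t)\log C+O(\log\log C)$, and the sorted output of every maximizer converges in mean to $z^{(t)}$. A new coordinate becomes active at each of the scales $\log C,\ 4\log C,\ 9\log C,\dots$. From $\tau=4\log C$ on, the two largest probabilities are asymptotically tied, so the predicted label is decided by a vanishing margin.

## 4 Numerical Example

Take $C=10$ and 90 components of equal mass. The best partition has value $J_{\rm bal}$. Compare it with the two-hot map that sends two components to each midpoint $(e_i+e_j)/2$. This map has value
$$\log\frac{45\,\kappa(1/2)}{\kappa(1/2)+16\,\kappa(1/4)+28}.$$
The table evaluates the two formulas. No training is involved.

| $\alpha$ | Scale | Best partition | Two-hot map |
|---|---|---|---|
| 0 | $\Lambda\to\infty$ | **2.303** | 1.609 |
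| 1/2 | $\Lambda\to\infty$ | **2.303** | 2.197 |
| 3/4 | $\Lambda\to\infty$ | 2.303 | **3.114** |
| 1 | $\tau=1$ | **0.841** | 0.391 |
| 1 | $\tau=10$ | 2.302 | **2.890** |

The last two rows belong to the tuning grid of Zhang et al. (2023), so that grid contains both regimes. Their selected values $(\alpha,\tau)=(1,0.05)$ are exact for every $C$ by Theorem 1(iii).

## Conclusion

Symmetric InfoNCE on the simplex solves a discrete balancing problem over graph components whenever $\alpha\le1/2$. For larger $\alpha$ and $C\geq3$, this guarantee requires a bound on the scale. For the standard critic we found the asymptotically sharp bound and the sparse codes that replace partitions at larger scales.

The results concern the constraint alone, with the full distribution as negative samples. They do not cover mini-batches, additional regularizers or training dynamics. The threshold in $\alpha$ for $C=2$, and the precise range of exact scales for a fixed $C$, remain open.

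## Appendix A Proofs for Section 3

### A.1 Two Lemmas

Put $h=(\kappa-1)/\lambda$ and $r(z)=\sqrt{\kappa(|z|^2)/\Lambda}$. Let $f(z)=z$ if $\alpha\le0$, and $f(z)=(h(z_1),\dots,h(z_C))$ if $\alpha>0$. Write $F(z)=\|f(z)\|_1$.

**Lemma 1.** For $z,z'\in\Delta^{C-1}$:

(a) $\kappa(z^\top z')\le\Lambda\, r(z)r(z')$.

(b) $h(z^\top z')\ge f(z)^\top f(z')$.

(c) $F(z)\ge r(z)$ if $\alpha\le1/2$, and $F(z)\ge r(z)^2$ if $1/2<\alpha\le2$.

*Proof.* (a) The function $s\kappa'(s)/\kappa(s)$ equals $m\gamma s/(1+\gamma s)$ or $\tau s$. It is increasing because $m\gamma>0$. Thus $u\mapsto\log\kappa(e^u)$ is convex and increasing. Now use $z^\top z'\le|z||z'|$.

(b) If $\alpha\le0$, then $h$ is concave, so $h(s)\ge s$ on $[0,1]$.

If $\alpha>0$, then $h$ is convex with $h(0)=0$, so $h(z^\top z')\ge\sum_ch(z_cz'_c)$. Moreover,
$$\frac{h(s)}{sh'(s)}=\int_0^1\frac{\kappa'(us)}{\kappa'(s)}\,du$$
is nonincreasing in $s$. Indeed, the logarithmic derivative of the integrand is $-\tau(1-u)$ for $\alpha=1$, and otherwise it is
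$$-\frac{(m-1)\gamma(1-u)}{(1+\gamma us)(1+\gamma s)}\le0.$$
Hence $u\mapsto\log h(e^u)$ is convex on $(-\infty,0]$. It vanishes at $0$, so it is superadditive. This gives $h(z_cz_c')\ge h(z_c)h(z'_c)$.

(c) For $\alpha\le0$ we have $F=1\ge r$. For $\alpha>0$, write
$$\lambda F(z)=\sum_cz_c\Gamma(z_c),\qquad \Gamma(s)=\frac{\kappa(s)-1}s=\int_0^1\kappa'(us)\,du.$$

Let $0<\alpha\le1/2$, so that $1<m\le2$ and $\Gamma$ is concave. Put $s=|z|$. Every $z_c$ lies in $[0,s]$. Bounding $\Gamma$ below by its chord on this interval gives
$$\lambda F(z)\ge\chi(s):=(1-s)m\gamma+(1+\gamma s)^m-1.$$
The derivative of $\chi(s)(1+\gamma s^2)^{-m/2}$ has the sign of
$$(1-s)\big[(1+\gamma s)^{m-1}-1-m\gamma s\big]-\gamma s^2.$$
This is nonpositive, since $(1+\gamma s)^{m-1}\le1+(m-1)\gamma s$. Comparing with $\chi(1)=\lambda$ yields $\chi(s)\ge\lambda r(z)$.

Let $1/2<\alpha\le2$. Then $\kappa'$, $\Gamma$ and $1/\kappa$ are convex. With $s=|z|^2$, Jensen's inequality and the convexity of $1/\kappa$ give
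$$\lambda F(z)\ge\Gamma(s)=\kappa(s)\frac{1-1/\kappa(s)}s\ge\kappa(s)\Big(1-\frac1\Lambda\Big)=\lambda r(z)^2.\qquad\square$$

Our rounding may leave some components unlabeled. The next lemma bounds the cost of labeling them. Put $B=3\lambda/C$. For $y\in\{0,1,\dots,C\}^K$, where $0$ means unlabeled, let $p_c=\sum_{k:y_k=c}\pi_k$ and
$$\operatorname{cost}(y)=\sum_{c=1}^CG(p_c)+\sum_{k:y_k=0}\pi_k\log\big(1+\lambda\pi_k+B(1-\pi_k)\big).$$
Let $G^*$ be the minimum cost over labelings with no zero. By Eq. (1), the best partition has value $\log\Lambda-G^*$.

**Lemma 2.** Every $y$ satisfies $\operatorname{cost}(y)\ge G^*$.

*Proof.* It suffices to remove one zero without increasing the cost. Let that component have mass $\pi$, and put $\nu=(1-\pi)/C$. The labeled mass is at most $C\nu$. With $\nu$ fixed, define $G_0(p)=p\log(1+\lambda p+3\lambda\nu)$. The component currently costs $G_0(\pi)$.

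We first show that
$$G(\nu+p)-G(\nu)\le G_0(p)\qquad(0<p\le\nu).\tag{2}$$
With $s=\lambda p\le s'=\lambda\nu$, this is equivalent to
$$\frac1s\log\frac{1+s+s'}{1+s'}\le\frac1{s'}\log\frac{1+s+3s'}{1+s+s'}.$$
The two sides equal
$$\int_{-1}^1\frac{du}{2+s+2s'+us}\qquad\text{and}\qquad\int_{-1}^1\frac{du}{1+s+2s'+us'}.$$
The integral $\int_{-1}^1du/(A+us)$ decreases in $A$ and increases in $s\in[0,A)$. This proves Eq. (2).

If $\pi\le\nu$, add the component to the lightest cluster. By convexity and Eq. (2), the sum $\sum_c G(p_c)$ increases by at most $G_0(\pi)$.

If $\pi>\nu$, merge the two lightest clusters and give the freed label to the component. Their mean mass $\bar p$ is at most $\nu$. By convexity and Eq. (2), the increase is at most
$$G(\pi)+G(2\bar p)-2G(\bar p)\le G(\pi)+G(2\nu)-2G(\nu)\le G(\pi)+G_0(\nu)-G(\nu).$$
This is at most $G_0(\pi)$, because
$$G_0(p)-G(p)=\int_0^{3\lambda\nu}\frac{p\,du}{1+\lambda p+u}$$
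increases with $p$. $\square$

### A.2 Proofs of Theorem 1(i), (iii) and Corollary 1

Suppose that $g$ is not a partition. We show that $J(g)<\log\Lambda-G^*$.

**Step 1: a quadratic constraint.** Put $a(x)=D(x)^{-1/2}$. Let $\mathbb E_k$ denote expectation over independent $X,X'$ from $\mu(\cdot\mid V_k)$, and abbreviate $a=a(X)$ and $a'=a(X')$. Define
$$\rho_k=\Lambda^{-1/2}\exp\big(\tfrac12\mathbb E_k\log\kappa(Z^\top Z')\big),\qquad b_k=\rho_k\,e^{\mathbb E_k\log a},\qquad w_k=\mathbb E_k[af(Z)].$$
Then
$$J(g)=\log\Lambda+\sum_k\pi_k\log b_k^2.\tag{3}$$
We have $\rho_k\le1$, with equality only if $g$ equals one vertex on $V_k$. So some $\rho_k$ is less than $1$.

Let $\tilde X$ be an independent copy of $X$ and put $\tilde Z=g(\tilde X)$. By the definition of $D$, symmetry, and the AM–GM inequality,
$$1=\mathbb E\big[a(X)^2\kappa(Z^\top\tilde Z)\big]\ge\mathbb E\,a(X)^2+\lambda\,\mathbb E\big[a(X)a(\tilde X)h(Z^\top\tilde Z)\big].$$
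We split the last expectation according to the components of $X$ and $\tilde X$. Within one component, Jensen's inequality gives
$$\begin{aligned}\mathbb E_ka^2+\pi_k\mathbb E_k\big[aa'(\kappa(Z^\top Z')-1)\big]&\ge(1-\pi_k)\mathbb E_ka^2+\pi_k\mathbb E_k\big[aa'\kappa(Z^\top Z')\big]\\&\ge b_k^2\big((1-\pi_k)\rho_k^{-2}+\pi_k\Lambda\big).\end{aligned}$$
Between different components we use Lemma 1(b). Therefore
$$1\ge\sum_k\pi_kb_k^2\big(1+\lambda\pi_k+(1-\pi_k)(\rho_k^{-2}-1)\big)+\lambda\sum_{k\ne l}\pi_k\pi_l\,w_k^\top w_l.\tag{4}$$

**Step 2: rounding.** Put $\sigma_k=1$ in case (i) and $\sigma_k=\rho_k$ in case (iii). Lemma 1(a) gives $\rho_k\le\exp\mathbb E_k\log r(Z)$. By Jensen's inequality and Lemma 1(c),
$$\|w_k\|_1\ge\frac{b_k}{\rho_k}\exp\mathbb E_k\log F(Z)\ge b_k\sigma_k.$$
We also have
$$\rho_k^{-2}-1\ge B(1-\sigma_k),\quad\text{strictly if }\rho_k<1.\tag{5}$$
This is immediate in case (i). In case (iii) it follows from $B\le2$.

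Choose labels $Y_k$ independently, with $\Pr(Y_k=0)=1-\sigma_k$ and
$$\Pr(Y_k=c)=\frac{\sigma_kw_{kc}}{\|w_k\|_1}\le\frac{w_{kc}}{b_k}\qquad(1\le c\le C).$$
For $k\ne l$ this gives $w_k^\top w_l\ge b_kb_l\Pr(Y_k=Y_l\ne0)$. Define
$$Q(y)=\sum_k\pi_kb_k^2\big(1+\lambda\pi_k+B(1-\pi_k)\mathbb I[y_k=0]\big)+\lambda\sum_{k\ne l}\pi_k\pi_lb_kb_l\,\mathbb I[y_k=y_l\ne0].$$
Since every $\pi_k<1$, Eqs. (4) and (5) imply $\mathbb EQ(Y)<1$. Fix a labeling $y$ with $Q(y)<1$.

**Step 3: removing the weights.** For each nonempty cluster $c\ge1$, let $\bar b_c$ be the $\pi$-weighted mean of the $b_k$ in it. Then
$$1>Q(y)\ge\sum_cp_c(1+\lambda p_c)\bar b_c^2+\sum_{k:y_k=0}\pi_k\big(1+\lambda\pi_k+B(1-\pi_k)\big)b_k^2.$$
The weights $p_c$ and $\pi_k$ on the right sum to one. Taking logarithms and using concavity twice gives
$$0>\operatorname{cost}(y)+\sum_k\pi_k\log b_k^2.$$
Eq. (3) and Lemma 2 now give $J(g)<\log\Lambda-G^*$. $\square$

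*Proof of Corollary 1.* By Lemma 1(a) and equality of the marginals,
$$\mathbb E\log\kappa(Z^\top Z')\le\mathbb E\log\kappa(|Z|^2).$$
So the symmetric InfoNCE is at most $J(g)$ for the model whose components are single points. By exactness, this is at most $J_{\rm bal}$, with equality only for a partition with equal cluster masses. For such a partition, the displayed inequality is an equality if and only if $Z=Z'$ almost surely. $\square$

### A.3 Proof of Theorem 1(ii)

Take $C(C-1)$ components of equal mass, indexed by ordered pairs $i\ne j$. For $0<\epsilon\le1/2$, let $g_\epsilon$ equal $(1-\epsilon)e_i+\epsilon e_j$ on component $(i,j)$. Each output has

- inner product $s_0=(1-\epsilon)^2+\epsilon^2$ with itself,
- inner product $s_1=(1-\epsilon)^2$ with $C-2$ outputs,
- inner product at most $2\epsilon$ with $3C-5$ outputs,
- inner product zero with the remaining $(C-2)(C-3)$ outputs.

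Consequently,
$$Ce^{-J(g_\epsilon)}\le1-\frac{C-2}{C-1}\cdot\frac{\kappa(s_0)-\kappa(s_1)}{\kappa(s_0)}+\frac{3\kappa(2\epsilon)+C}{\kappa(s_0)}.\tag{6}$$
Since $\kappa$ is convex and $C\ge3$, we obtain $J(g_\epsilon)\ge\log C>J_{\rm bal}$ whenever
$$\epsilon^2\kappa'(1-2\epsilon)-6\kappa(2\epsilon)\ge2C.\tag{7}$$

*Case $1/2<\alpha<1$.* As $\Lambda\to\infty$, the left side of Eq. (7) divided by $\Lambda$ tends to
$$m\epsilon^2(1-2\epsilon)^{m-1}-6(2\epsilon)^m.$$
Since $m>2$, this is positive for a small $\epsilon$ depending only on $\alpha$. Thus Eq. (7) holds for $\Lambda\ge A_\alpha C$ with a suitable $A_\alpha$.

*Case $\alpha=1$.* With $\epsilon=1/\tau$, the left side is $e^{\tau-2}/\tau-6e^2$, which tends to infinity.

*Case $1<\alpha<2$.* Here $m<-1$, and $\gamma\to-1$ as $\Lambda\to\infty$. The left side tends to $|m|\epsilon^2(2\epsilon)^{m-1}-6(1-2\epsilon)^m$. This exceeds $2C$ for small $\epsilon$.

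*Case $\alpha\ge2$.* Here $-1\le m<0$. Take instead $2C$ components of equal mass, with outputs $e_i$ and $(1-\epsilon)e_i+\epsilon e_{i+1}$, where indices are modulo $C$. Let first $\Lambda\to\infty$, so that $\kappa(s)\to(1-s)^m$ for $s<1$. Then let $\epsilon\to0$. The ratio $\kappa(|g(x)|^2)/D(x)$ tends to $2C$ at the vertices, and to $2C/(1+2^{-m})\ge2C/3$ at the other outputs. Hence the limit of $J$ is at least $\log(2C/\sqrt3)>\log C$. $\square$

### A.4 Proof of Theorem 2

All $o(1)$ terms refer to $C\to\infty$ with $\delta$ fixed. They are uniform over the component model, the map, and the range of $\tau$ under consideration.

**Above the threshold.** Let $\tau\ge\tau_*+\delta$. Since $e^\tau/\tau$ is increasing for $\tau\geq1$, we have $\Lambda/\tau\ge(e^\delta-o(1))c_*C$. Let $\xi$ attain $c_*$, and put $\epsilon=\xi/\tau$ in Eq. (6). We have
$$\frac{\kappa(s_1)}{\kappa(s_0)}=e^{-\xi^2/\tau},\qquad \kappa(s_0)\ge\Lambda e^{-2\xi},\qquad Ce^{-J_{\rm bal}}=1+\frac{C-1}\Lambda.$$
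Therefore
$$Ce^{-J(g_\epsilon)}-Ce^{-J_{\rm bal}}\le-(1-o(1))\frac{\xi^2}\tau+\frac{C(e^{2\xi}-1)+O(1)}\Lambda\le\frac{\xi^2}\tau\big(e^{-\delta}-1+o(1)\big)<0.$$

**Below the threshold.** Let $\tau\le\tau_*-\delta$. By Theorem 1(iii), we may assume $\lambda>2C/3$. Then $\tau=(1+o(1))\log C$, and for large $C$,
$$c_*\tau\ge(e^\delta-o(1))\frac\Lambda C,\qquad B\le20\tau.\tag{8}$$
Suppose that $g$ is not a partition.

**Step 1: averaging.** Replace $g$ on $V_k$ by its mean $z_k$. The first term of $J$ is unchanged. The quantity $\mathbb E\log D$ does not increase, by convexity first of the exponential and then of log-sum-exp. The averaged map is still not a partition, so it suffices to treat that map. For it,
$$\log\Lambda-J=\sum_k\pi_k\ell_k,\qquad \ell_k=d_k+\log\sum_l\pi_le^{\tau z_k^\top z_l},\qquad d_k=\tau(1-|z_k|^2).$$

**Step 2: labeling.** If $e^{d_k}>1+B$, set $y_k=0$. In this case
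$$e^{\ell_k}\ge\pi_k\Lambda+(1-\pi_k)e^{d_k}>1+\lambda\pi_k+B(1-\pi_k).\tag{9}$$
Otherwise, let $y_k$ be the index of a largest coordinate of $z_k$, and write that coordinate as $1-\xi_k/\tau$. We have
$$|z_k|^2\le1-\xi_k/\tau\qquad\text{and}\qquad|z_k|^2\le(1-\xi_k/\tau)^2+(\xi_k/\tau)^2.$$
The first bound gives $\xi_k\le d_k\le\log(1+20\tau)$. The second then gives
$$d_k\ge(2-o(1))\xi_k,\qquad 0\le\xi_k\le\tfrac35\log\tau.\tag{10}$$

**Step 3: one cluster.** For a nonempty set $S$ of components with total mass $p$, put $\omega_k=\pi_k/p$ and
$$P(S)=p\Big(1-\sum_{k\in S}\omega_k^2\Big),\qquad \operatorname{ex}(S)=\Big[P(S)-\frac{(1+\delta)(1-p)}C\Big]_+.$$
Set both to zero for the empty set. Let $\eta=(\log\tau)^2/\tau$. We claim that every nonempty cluster $S=\{k:y_k=c\}$, $c\geq1$, satisfies
$$\sum_{k\in S}\pi_k\ell_k\ge G(p)-\eta\operatorname{ex}(S),\tag{11}$$
and that the inequality is strict if $p<1$ and some $\xi_k$ with $k\in S$ is positive.

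Let $\bar\xi$ and $v$ be the mean and variance of $\xi_k$ under $\omega$. Put $W=\sum_{k\in S}\omega_k(1-\omega_k)\xi_k^2$. For $k\in S$,
$$e^{\ell_k}\ge(1-p)e^{d_k}+\Lambda pT_k,\qquad T_k=\sum_{l\in S}\omega_le^{\tau z_k^\top(z_l-z_k)}.\tag{12}$$
Keeping only coordinate $c$ in $z_k^\top z_l$ for $l\ne k$ gives
$$\tau z_k^\top(z_l-z_k)\ge U_{kl}:=(1-\xi_k/\tau)(\xi_k-\xi_l)-\mathbb I[l\ne k]\,\xi_k^2/\tau.$$
Direct summation yields $\sum_{k,l}\omega_k\omega_lU_{kl}=-(v+W)/\tau$.

If a random variable $U$ takes values in an interval of length $L$, then
$$\log\mathbb Ee^U\ge\mathbb EU+\tfrac12e^{-L}\operatorname{Var}U.$$
This follows from Taylor's formula for $u\mapsto\log\mathbb Ee^{uU}$. For $u\in[0,1]$, the tilted density is at least $e^{-L}$, so the tilted variance is at least $e^{-L}\operatorname{Var}U$.

We apply this to $U_{kl}$ with $k$ fixed and $l\sim\omega$. By Eq. (10), we may take $L=\frac23\log\tau$. The inequality $\operatorname{Var}(A+A')\ge\frac12\operatorname{Var}A-\operatorname{Var}A'$ gives
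$$\operatorname{Var}_lU_{kl}\ge\frac v4-o(1)\frac{(1-\omega_k)\xi_k^2}\tau.$$
Young's inequality gives
$$W\le(1+\tau^{-1/4})\,\bar\xi^2P(S)/p+(1+\tau^{1/4})v.$$
Since $\tau^{-3/4}=o(\tau^{-2/3})$, the terms in $v$ have a nonnegative sum, and
$$\sum_{k\in S}\omega_k\log T_k\ge\frac v{8\tau^{2/3}}-\frac{v+(1+o(1))W}\tau\ge-\frac{\theta P(S)}p,\qquad \theta=(1+o(1))\frac{\bar\xi^2}\tau.$$
By Eq. (10), $2\theta\le\eta$. By Eq. (10), the definition of $c_*$, and Eq. (8),
$$\exp\Big(\sum_{k\in S}\omega_kd_k\Big)\ge1+(1-o(1))c_*\bar\xi^2\ge1+\frac{(1+\delta)\Lambda\theta}C.$$
The last inequality is strict if $\bar\xi>0$, because $e^\delta>1+\delta$.

Now apply convexity of log-sum-exp to Eq. (12), and use $e^{-u}\ge1-u$. This gives
$$\sum_{k\in S}\omega_k\ell_k\ge\log\big(1+\lambda p-\Lambda\theta\operatorname{ex}(S)\big)\ge\log(1+\lambda p)-\frac{2\theta\operatorname{ex}(S)}p.$$
In the last step we used $\Lambda p\le1+\lambda p$, $\operatorname{ex}(S)\le p$ and $\theta\le1/2$. This proves Eq. (11), including the strict case.

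**Step 4: rebalancing.** Keep the unlabeled components fixed. Over all assignments of the remaining components to clusters $S_1,\dots,S_C$, minimize
$$\sum_c\big(G(p_c)-\eta\operatorname{ex}(S_c)\big).\tag{13}$$
We show that every minimizer has $\operatorname{ex}(S_c)=0$ for all $c$.

Suppose that a cluster $S$ of mass $p$ has $\operatorname{ex}(S)>0$. Then $S$ contains at least two components. Let $\pi$ be the smallest mass in $S$, and put $p'=p-\pi\ge\pi$. We have
$$p'\ge P(S)>(1+\delta)(1-p)/C.$$
Since $p\le2p'$, this implies $p'\ge1/(C+2)$, and hence $\lambda p'\ge1/3$. The lightest other cluster has mass
$$p''\le\frac{1-p}{C-1}\le\frac{p'}{1+\delta/2}.$$
It is therefore the lightest of all clusters. So $p''\le1/C$, and its value of $\operatorname{ex}$ is zero for large $C$.

Move the component of mass $\pi$ to that cluster. Since $G'(u)=\log(1+\lambda u)+\lambda u/(1+\lambda u)$, the sum $\sum_cG(p_c)$ decreases by
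$$\int_0^\pi\big(G'(p'+u)-G'(p''+u)\big)du\ge\pi\log\frac{1+\lambda(p'+\pi)}{1+\lambda(p''+\pi)}\ge\pi\log\Big(1+\frac\delta{5(2+\delta)}\Big).$$
The squared masses remaining in $S$ sum to at most $p'^2$, so $P(S)$ decreases by at most $2\pi$. Hence $\sum_c\operatorname{ex}(S_c)$ decreases by at most $3\pi$. Since $\eta\to0$, the move strictly decreases Eq. (13), as required.

**Step 5: conclusion.** Let $S_1,\dots,S_C$ be the clusters of the labeling $y$ from Step 2, and let $y^*$ minimize Eq. (13). Eqs. (9) and (11), Step 4 and Lemma 2 give
$$\sum_k\pi_k\ell_k\ge\operatorname{cost}(y)-\eta\sum_c\operatorname{ex}(S_c)\ge\operatorname{cost}(y^*)\ge G^*.$$
The first inequality is strict if some $y_k=0$. The second is strict if some $\operatorname{ex}(S_c)>0$.

In the remaining case, no cluster has mass one, since such a cluster would have $\operatorname{ex}(S)=P(S)>0$. Also some $\xi_k$ is positive, since the map is not a partition. Then Eq. (11) is strict for that cluster. In every case $J(g)<\log\Lambda-G^*$. $\square$

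### A.5 Proof of Theorem 3

Write $L=\log C$ and $v^*=tz^{(t)}$, so that $|v^*|^2=\psi(t)$.

**(i)** Put $u_c=t\sqrt{Z_cZ'_c}$. Then $\tau Z_cZ'_c=Lu_c^2$, and $\sum_cu_c\le t$ by the Cauchy–Schwarz inequality. Let $S=\{c:u_c>1\}$, so that $|S|\le t$. Define the *type* of $(Z,Z')$ as
$$\Omega=\big(S,(\lfloor\tau Z'_c\rfloor)_{c\in S}\big).$$
There are at most $(C(1+\tau))^j$ types with $|S|=j$. Therefore
$$H(\Omega)\le\log(1+t)+L\,\mathbb E|S|+t\log(1+\tau).$$

Fix a value $(z,z')$ of type $\omega$. If an independent copy $(\tilde Z,\tilde Z')$ has the same type, then
$$\tau z^\top\tilde Z'\ge\sum_{c\in S}z_c(\tau z'_c-1)\ge\tau\sum_{c\in S}z_cz'_c-1.$$
Restricting the expectation to this event gives
$$\tau z^\top z'-\log\mathbb Ee^{\tau z^\top\tilde Z'}\le L\sum_{c\notin S}u_c^2+1-\log\Pr(\Omega=\omega).$$
Let $v$ be the decreasing rearrangement of $(\min\{u_c,1\})_c$. Averaging the last display yields $I_{\rm nce}(Z;Z')\le L\,\mathbb E|v|^2+R$.

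For every $j$,
$$\sum_{c\le j}v_c\le\min\{j,t\}=\sum_{c\le j}v^*_c.$$
Summation by parts gives $v^\top(v^*-v)\ge0$. Hence $|v|^2\le\psi(t)-|v-v^*|^2$, and
$$I_{\rm nce}(Z;Z')\le L\psi(t)+R-L\,\mathbb E|v-v^*|^2.\tag{14}$$

**(ii)** Assign to each component an independent, uniformly random permutation $z_k$ of $z^{(t)}$. Then $\tau|z_k|^2=L\psi(t)$.

For $k\ne l$, let $O_{kl}$ be the size of the intersection of the two supports. We have $e^{\tau z_k^\top z_l}\le C^{O_{kl}}$. A random $N$-set contains a given $j$-set with probability at most $(N/C)^j$. Thus
$$\mathbb E\,C^{O_{kl}}\le\sum_{j=0}^N\binom Nj\Big(\frac NC\Big)^jC^j=(N+1)^N.$$
For $x\in V_k$, the mean of $D(x)$ over the random assignment is therefore at most
$$\pi_kC^{\psi(t)}+(N+1)^N\le(N+2)^N.$$
By Jensen's inequality, the mean of $J$ is at least $L\psi(t)-N\log(N+2)$. Some assignment attains at least this value.

**(iii)** Put $d=|v-v^*|$. Eq. (14) gives $\mathbb Ed^2\le\varepsilon+R/L$. We have
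$$\sum_{c\le N}|v_c-v_c^*|\le\sqrt N\,d,\qquad\text{and hence}\qquad\sum_{c\le N}v_c\ge t-\sqrt N\,d.$$
Since $u^\downarrow\ge v$ coordinatewise and $\|u\|_1\le t$, it follows that
$$\|u^\downarrow-v^*\|_1\le2\sqrt N\,d,\qquad \sum_c\sqrt{Z_cZ_c'}\ge1-\frac{\sqrt N\,d}t.$$
By the Cauchy–Schwarz inequality,
$$\|Z-u/t\|_1=\sum_c\sqrt{Z_c}\,\big|\sqrt{Z_c}-\sqrt{Z'_c}\big|\le\Big(\frac{2\sqrt N\,d}t\Big)^{1/2}.$$
Sorting does not increase $\ell_1$ distances. Therefore
$$\|Z^\downarrow-z^{(t)}\|_1\le\frac{2\sqrt N\,d}t+\Big(\frac{2\sqrt N\,d}t\Big)^{1/2}.$$
Taking expectations and applying Jensen's inequality completes the proof. $\square$
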